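\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill\rule{2.25mm}{2.25mm}\par\medskip}

\begin{document}

\title{Ordinal axioms of minimal length for $k$-additive capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Miranda, Grabisch and Gil characterized the preferences on $\R^n$ represented by the Choquet integral with respect to a $k$-additive capacity. One of their axioms refers to the values of the representing functional. We replace that axiom and comonotonic independence by one cancellation axiom on $r$ preference comparisons. Let $1\le k<n$ and $\omega=\binom{k+1}{\lfloor (k+1)/2\rfloor}$. Together with weak order, continuity, monotonicity and non-triviality, the new axiom characterizes the at most $k$-additive capacities if $r\ge\omega$, while it allows every capacity if $2\le r<\omega$. No universal axioms on fewer than $\omega$ comparisons characterize $k$-additivity, even if the Choquet model is taken for granted. Within Choquet expected utility with an unknown continuous and strictly increasing utility, the least number of comparisons lies between $\omega$ and $3\omega+k+1$, and between $\omega$ and $\omega+4k+6$ under strong monotonicity.

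{\bf Classification code: D63, D81.}
\end{abstract}

\section{Introduction}

The Choquet integral owes its place in decision theory to the work of Schmeidler \cite{sch86,sch89}, who showed that it results from restricting the usual independence conditions to comonotone acts. In multicriteria decision making and in social welfare, it allows criteria or individuals to interact. The price is an exponential number of parameters. The $k$-additive capacities of Grabisch \cite{gra97} reduce this number by excluding interactions among more than $k$ elements.

Miranda, Grabisch and Gil \cite{mgg05} asked what this restriction means for the decision maker. For symmetric capacities they answered with a transfer axiom, {\bf A7(k)}, which links two preference comparisons. For general capacities their main theorem uses an axiom, {\bf A9(k)}, which equates two alternating sums of values of the representing functional. Such an equality is not preserved by increasing transformations of the functional. They point out this drawback in their conclusions, and suggest that it could be removed at the price of asking for intensities of preference.

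Later work covers related ground. Kajii, Kojima and Ui \cite{kku07} and Asano and Kojima \cite{ak15} restrict the support of the M\"obius transform through \emph{cominimum} additivity and independence. Their conditions are governed by pairs of elements, and do not single out $k$-additivity for $2\le k<n$. Mayag, Grabisch and Labreuche \cite{mgl11} give ordinal conditions for the 2-additive model on binary alternatives.

Merely removing the functional is not hard, since each of its values can be replaced by a certainty equivalent. The real question is how many comparisons an ordinal axiom has to link, and in particular whether something as short as {\bf A7(k)} exists without symmetry. We answer it exactly. Throughout, $1\le k<n$ and
$$\omega(N):=\binom{N}{\lfloor N/2\rfloor}.$$
In the framework of \cite{mgg05}, where utility is linear, $\omega(k+1)$ comparisons are sufficient, and they are necessary for universal axioms. The number does not depend on $n$, and equals $2,3,6,10,20$ for $k=1,\ldots,5$. The same axiom also yields the Choquet integral, so no independence axiom is needed. We then drop linearity of utility. For strongly monotone Choquet expected utility preferences, with a continuous and strictly increasing utility, at most $4k+6$ further comparisons are needed.

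Section 2 collects the basic concepts. Section 3 introduces the cancellation axiom and derives the Choquet integral from it. Section 4 characterizes $k$-additive capacities and more general patterns of interaction. Section 5 proves minimality, and for $k\ge2$ also finds the least number of acts. Section 6 deals with unknown utility, and Section 7 concludes.

\section{Basic concepts and notations}

Let $X=\{1,\ldots,n\}$ be a set of individuals. A \emph{coalition} is a non-empty subset of $X$. An \emph{act}, or income distribution, is an element of $\mathcal F=\R^X$. We identify real numbers with constant acts, write $1_A$ for the indicator of $A$, and put $\min_Tf:=\min_{i\in T}f_i$. Acts $f,g$ are \emph{comonotone} if $(f_i-f_j)(g_i-g_j)\ge0$ for all $i,j$. All set functions vanish at $\emptyset$.

\begin{definition}
A {\bf capacity} is a set function $\mu$ on $X$ with $\mu(X)=1$ and $\mu(A)\le\mu(B)$ whenever $A\subseteq B$. It is {\bf strictly monotone} if this inequality is strict for $A\ne B$. The {\bf M\"obius transform} of a set function $\nu$ is
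$$m_\nu(T)=\sum_{B\subseteq T}(-1)^{|T\setminus B|}\nu(B),$$
so that $\nu(A)=\sum_{T\subseteq A}m_\nu(T)$. We call $\nu$ {\bf at most $k$-additive} if $m_\nu(T)=0$ for $|T|>k$.
\end{definition}

The {\bf Choquet integral} with respect to a set function $\nu$ is (see \cite{cj89})
\begin{equation}\label{cho}
\C_\nu(f)=\nu(X)\min_Xf+\int_{\min_Xf}^{\infty}\nu(\{f\ge t\})\,dt=\sum_{T\ne\emptyset}m_\nu(T)\min_Tf .
\end{equation}
It is linear in $\nu$, positively homogeneous in $f$, and additive on pairwise comonotone acts. Also $\C_\nu(1_A)=\nu(A)$. We use two classical results.

\begin{theorem}\label{sch}\cite{sch86}
If $H:\mathcal F\to\R$ is non-decreasing, additive on comonotone pairs and satisfies $H(1)=1$, then $H=\C_\mu$ for the capacity $\mu(A)=H(1_A)$.
\end{theorem}

\begin{theorem}\label{btk}\cite{btk51}
The subsets of an $N$-element set can be partitioned into $\omega(N)$ chains under inclusion, each consisting of one set of every size $t,t+1,\ldots,N-t$, for some $t\le N/2$.
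\end{theorem}

Let $\succeq$ be a binary relation on $\mathcal F$, with asymmetric part $\succ$ and symmetric part $\sim$. It is a \emph{Choquet preference} if it is represented by $\C_\mu$ for a capacity $\mu$. We keep the numbering of \cite{mgg05} for the following axioms.

\begin{itemize}
\item {\bf A1.} Weak order: $\succeq$ is complete and transitive.
\item {\bf A2.} Continuity: the sets $\{g\mid g\succ f\}$ and $\{g\mid f\succ g\}$ are open.
\item {\bf A5.} Monotonicity: $f\ge g$ implies $f\succeq g$.
\item {\bf A5'.} Strong monotonicity: $f\ge g$ and $f\ne g$ imply $f\succ g$.
\item {\bf A6.} Non-triviality: $f\succ g$ for some $f,g$.
\end{itemize}

The main theorem of \cite{mgg05} obtains the at most $k$-additive Choquet preferences from {\bf A1}, {\bf A2}, {\bf A5}, {\bf A6}, comonotonic independence ({\bf A4}) and {\bf A9(k)}. We do not use it in the proofs.

To compare axioms we view them as prohibitions of finite sets of observations, in the spirit of \cite{ces14}.

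\begin{definition}
A {\bf comparison} is a statement $f\succ g$, $f\sim g$ or $f\succeq g$ about two given acts. An axiom has {\bf length} at most $r$ if there is a family of sets, each of at most $r$ comparisons, such that the axiom holds exactly when none of these sets consists only of true statements.
\end{definition}

For complete relations, this covers every universal statement about the way $r$ pairs of acts are ranked, with arbitrary side conditions not involving $\succeq$. For instance, {\bf A4} and {\bf A7(k)} have length at most 2.

\section{Characterization of the Choquet integral}

We call a finite sequence of pairs of acts $(f^j,g^j)_{j=1}^r$ a \emph{list}. It is \emph{balanced on} a coalition $T$ if
$$\sum_{j=1}^r\min_Tf^j=\sum_{j=1}^r\min_Tg^j .$$
For a family $\K$ of coalitions, consider the following axiom.

\begin{itemize}
\item {\bf A10($\K$,r).} Cancellation: if a list of $r$ pairs is balanced on every $T\in\K$, and $f^j\succeq g^j$ for all $j$, then $f^j\sim g^j$ for all $j$.
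\end{itemize}
We write {\bf A10(k,r)} when $\K$ consists of all coalitions with at most $k$ members. The axiom has length at most $r$. Adding pairs $(0,0)$ shows that, for reflexive relations, it implies the same axiom for smaller $r$.

To interpret it, think of $(f^j)$ and $(g^j)$ as two programmes running over $r$ periods. For each group of at most $k$ individuals, record in every period the income of its poorest member, and add over the periods. If both programmes give the same total for every such group, then one cannot be at least as good in all periods and better in one.

The form of the axiom is that of the cancellation conditions of Scott \cite{sco64}. Minima over subsets play a similar role in coherence conditions for belief functions \cite{jaf89,cpv15}, which allow arbitrarily many terms. The question of how many terms are needed was studied by Fishburn \cite{fis97} for additive utility on finite sets.

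By (\ref{cho}), every list satisfies
\begin{equation}\label{sum}
\sum_j\big(\C_\nu(f^j)-\C_\nu(g^j)\big)=\sum_{T\neq\emptyset}m_\nu(T)\sum_j\big(\min_Tf^j-\min_Tg^j\big).
\end{equation}
Hence a Choquet preference satisfies {\bf A10($\K$,r)} for all $r$ if $m_\mu$ vanishes outside $\K$. In the other direction, two pairs already give the Choquet integral. After its first step the argument is standard (compare \cite{cha94}).

\begin{proposition}\label{base}
If $\succeq$ satisfies {\bf A1}, {\bf A2}, {\bf A5}, {\bf A6} and {\bf A10($\K$,2)} for some $\K$, then it is a Choquet preference. Every Choquet preference satisfies {\bf A1}, {\bf A2}, {\bf A5}, {\bf A6}, and its capacity is unique.
\end{proposition}

\begin{proof}
Let $h$ be comonotone with $f$ and with $g$. Then $\min_T(f+h)=\min_Tf+\min_Th$, and likewise for $g$. So the list $(f,g),(g+h,f+h)$ is balanced on every coalition. Applying the axiom to it and to its reverse gives
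\begin{equation}\label{ind}
f\succeq g\iff f+h\succeq g+h .
\end{equation}

Suppose that $\alpha\sim0$ for a constant $\alpha>0$. By (\ref{ind}), $l\alpha\sim0$ for all integers $l$. By {\bf A5} all acts are then indifferent, contrary to {\bf A6}. So $\alpha\succ0$, and by (\ref{ind}) larger constants are strictly preferred.

For an act $f$, the sets $\{\alpha\mid\alpha\succ f\}$ and $\{\alpha\mid f\succ\alpha\}$ are open, disjoint and non-empty, so they do not cover $\R$. Thus $f\sim H(f)$ for a unique constant $H(f)$. The functional $H$ represents $\succeq$, is non-decreasing, and has $H(1)=1$. For comonotone $f,h$, (\ref{ind}) gives $f+h\sim H(f)+h\sim H(f)+H(h)$. Theorem \ref{sch} now applies.

A Choquet preference clearly satisfies the four axioms. Its capacity is unique because $\mu(A)$ is the only constant indifferent to $1_A$.
\end{proof}

\section{Characterization of $k$-additive capacities}

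We start with $k=2$ and $n=3$. The list
$$\big((2,1,1),(1,1,0)\big),\qquad\big((0,1,0),(0,1,1)\big),\qquad\big((0,0,1),(1,0,1)\big)$$
is balanced on singletons and on pairs, and its three differences of Choquet integrals add up to $m_\mu(X)$. If $m_\mu(X)\ne0$, adding constants with sum zero to the three first acts makes all differences equal to $m_\mu(X)/3$. This violates {\bf A10(2,3)}. The general case needs a systematic source of such lists.

For a coalition $S$ and $A\subseteq X\setminus S$, put
$$\Delta_S\nu(A)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}\nu(A\cup B).$$
The next lemma is well known, and a form of it underlies {\bf A9(k)}.

\begin{lemma}\label{delta}
We have $\Delta_S\nu(A)=\sum_{S\subseteq T\subseteq A\cup S}m_\nu(T)$. Hence $\Delta_S\nu(A)=0$ for all $A\subseteq X\setminus S$ if and only if $m_\nu(T)=0$ for all $T\supseteq S$.
\end{lemma}

\begin{proof}
For $T\subseteq A\cup S$, the coefficient of $m_\nu(T)$ is $\sum_{T\cap S\subseteq B\subseteq S}(-1)^{|S\setminus B|}$. This is 1 if $S\subseteq T$, and 0 otherwise. The second claim follows by induction on $|A|$.
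\end{proof}

Call $B\subseteq S$ \emph{even} or \emph{odd} according to the parity of $|S\setminus B|$. Partition the subsets of $S$ into chains $\Gamma_1,\ldots,\Gamma_{\omega(|S|)}$ as in Theorem \ref{btk}. The \emph{test list} of $(S,A)$ consists of the pairs $(a^j,b^j)$, where
$$a^j=\sum_{B\in\Gamma_j,\ B\text{ even}}1_{A\cup B},\qquad b^j=\sum_{B\in\Gamma_j,\ B\text{ odd}}1_{A\cup B}.$$

\begin{lemma}\label{test}
For every set function $\nu$,
$$\sum_j\big(\C_\nu(a^j)-\C_\nu(b^j)\big)=\Delta_S\nu(A).$$
The test list is balanced on every coalition that does not contain $S$.
\end{lemma}

\begin{proof}
Indicators of nested sets are comonotone. So $\C_\nu(a^j)$ and $\C_\nu(b^j)$ are the sums of $\nu(A\cup B)$ over the even and the odd members of $\Gamma_j$. This gives the identity. If $T\not\supseteq S$, take $\nu$ with $m_\nu$ equal to 1 at $T$ and 0 elsewhere. Then $\C_\nu=\min_T$, and $\Delta_S\nu(A)=0$ by Lemma \ref{delta}.
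\end{proof}

\begin{proposition}\label{long}
Let $\succeq$ be represented by $\C_\mu$ and satisfy {\bf A10($\K$,r)}. If no member of $\K$ contains the coalition $S$, and $\omega(|S|)\le r$, then $m_\mu(T)=0$ for all $T\supseteq S$.
\end{proposition}

\begin{proof}
Fix $A\subseteq X\setminus S$. Put $\Delta=\Delta_S\mu(A)$ and $\delta_j=\C_\mu(a^j)-\C_\mu(b^j)$. The constants $c_j=\Delta/\omega(|S|)-\delta_j$ have sum zero, so the list $(a^j+c_j,b^j)$ is balanced on every member of $\K$. Each of its pairs has difference $\Delta/\omega(|S|)$. The axiom, applied to this list or to its reverse, gives $\Delta=0$. Now use Lemma \ref{delta}.
\end{proof}

We turn to shorter lists. The key point is that an act meets the middle layer of a lattice of subsets at most once. The next lemma may be seen as an analogue, for chains, of the bound of Frankl and Pach \cite{fp83} on the size of a null design.

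\begin{lemma}\label{eta}
Let $|T|\ge2$, and let a list of $r<\omega(|T|)$ pairs be given. There is a set function $\eta$ such that:
\begin{enumerate}
\item $\C_\eta(f^j)=\C_\eta(g^j)$ for all $j$;
\item $0\le\eta\le1$ and $\eta(X)=0$;
\item $m_\eta$ vanishes outside the subsets of $T$, $|m_\eta|\le1$, and $m_\eta(T)=\pm1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=\lfloor|T|/2\rfloor$, so that $0<s<|T|$. Given real numbers $q(B)$, indexed by the $s$-element subsets of $T$, define $\eta(D)=q(D\cap T)$ if $|D\cap T|=s$, and $\eta(D)=0$ otherwise.

For an act $f$, order the members of $T$ by decreasing income. Let $B_f$ consist of the first $s$ of them, and let $\gamma_f\ge0$ be the gap between the $s$-th and the $(s+1)$-th incomes. The set $\{f\ge t\}\cap T$ has $s$ elements only when $t$ lies in this gap, and then it equals $B_f$. By (\ref{cho}), $\C_\eta(f)=\gamma_f\,q(B_f)$. So Property 1 reads
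$$\gamma_{f^j}\,q(B_{f^j})=\gamma_{g^j}\,q(B_{g^j}),\qquad j=1,\ldots,r.$$
This homogeneous system has $\omega(|T|)>r$ unknowns, hence a non-zero solution $q$. As the gaps are non-negative, $|q|$ is a solution too. We may therefore take $q\ge0$ and $\sum_Bq(B)=1$, which gives Property 2.

Since $\eta(D)$ depends only on $D\cap T$, the transform $m_\eta$ vanishes outside the subsets of $T$. For $D\subseteq T$ we have $m_\eta(D)=(-1)^{|D|-s}\sum_{B\subseteq D}q(B)$. This gives Property 3.
\end{proof}

\begin{proposition}\label{short}
Let $|T|\ge 2$ and $r<\omega(|T|)$. A list of $r$ pairs that is balanced on all coalitions strictly contained in $T$ is balanced on $T$.
\end{proposition}

\begin{proof}
Apply (\ref{sum}) to the function $\eta$ of Lemma \ref{eta}. The left side is zero. On the right only the term of $T$ remains, and $m_\eta(T)\ne0$.
\end{proof}

Putting these results together, we obtain the main characterization.

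\begin{theorem}\label{main}
Let $1\le k<n$ and $r\ge\omega(k+1)$. For a binary relation $\succeq$ on $\mathcal F$, the following statements are equivalent:
\begin{enumerate}
\item $\succeq$ satisfies {\bf A1}, {\bf A2}, {\bf A5}, {\bf A6} and {\bf A10(k,r)}.
\item $\succeq$ is represented by $\C_\mu$ for a unique capacity $\mu$, and $\mu$ is at most $k$-additive.
\end{enumerate}
If instead $2\le r<\omega(k+1)$, Statement 1 holds if and only if $\succeq$ is a Choquet preference, with no restriction on the capacity.
\end{theorem}

\begin{proof}
In both cases $r\ge2$, so Statement 1 gives a unique $\mu$ by Proposition \ref{base}. If $r\ge\omega(k+1)$, apply Proposition \ref{long} to every $S$ with $k+1$ members. The converse follows from (\ref{sum}).

Let $r<\omega(k+1)$. Since $\omega$ is increasing, Proposition \ref{short} and induction on $|T|$ show that a list of $r$ pairs balanced on the coalitions of size at most $k$ is balanced on all coalitions. By (\ref{sum}), every Choquet preference then satisfies {\bf A10(k,r)}.
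\end{proof}

The same argument determines the meaning of the axiom for other patterns of interaction.

\begin{theorem}\label{gen}
Let $\K$ contain all singletons and all non-empty subsets of its members. Let $r\ge2$, and let $d$ be the largest integer with $\omega(d)\le r$. Denote by $\K_d$ the family of coalitions whose non-empty subsets of size at most $d$ all belong to $\K$. The following statements are equivalent:
\begin{enumerate}
\item $\succeq$ satisfies {\bf A1}, {\bf A2}, {\bf A5}, {\bf A6} and {\bf A10($\K$,r)}.
\item $\succeq$ is represented by $\C_\mu$ for a unique capacity $\mu$, and $m_\mu$ vanishes outside $\K_d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume Statement 1, and take $\mu$ from Proposition \ref{base}. A coalition $T\notin\K_d$ contains a coalition $S\notin\K$ with $|S|\le d$. No member of $\K$ contains $S$, so $m_\mu(T)=0$ by Proposition \ref{long}.

Conversely, consider a list of $r$ pairs balanced on the members of $\K$. It is balanced on every $T\in\K_d$, by induction on $|T|$. Indeed, $T\in\K$ if $|T|\le d$. Otherwise $r<\omega(|T|)$, the coalitions strictly contained in $T$ lie in $\K_d$, and Proposition \ref{short} applies. We conclude by (\ref{sum}).
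\end{proof}

For $r=2$ we have $d=2$, and $\K_2$ is the family of complete sets that appears in \cite{kku07}. Thus, for families closed under taking subsets, the restriction obtained there is the first level of a hierarchy. The next levels begin at $r=3,6,10,\ldots$

\section{Minimality of the characterization}

Theorem \ref{main} shows that {\bf A10(k,r)} cannot be shortened. We now prove that no other axiom does better. Fix a coalition $S^*$ with $k+1$ members, and let $\mu^*$ be the capacity with
$$\C_{\mu^*}(f)=\frac1{n+1}\Big(\sum_{i\in X}f_i+\min_{S^*}f\Big).$$
It is not at most $k$-additive. Adding an individual to a set increases $\mu^*$ by at least $1/(n+1)$.

\begin{proposition}\label{match}
Let $\mu$ be either $\mu^*$, or any capacity in a sufficiently small neighbourhood of a strictly monotone, at most $k$-additive capacity $\mu_0$. For every list of fewer than $\omega(k+1)$ pairs, there is an at most $k$-additive capacity $\nu$ with
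$$\C_\nu(f^j)-\C_\nu(g^j)=\C_\mu(f^j)-\C_\mu(g^j)\quad\text{for all }j.$$
In the second case $\nu$ can be taken strictly monotone. The neighbourhood does not depend on the list.
\end{proposition}

\begin{proof}
For $\mu^*$, take $\eta$ from Lemma \ref{eta} with $T=S^*$, and put
\begin{equation}\label{nu}
\nu=\mu^*-\frac{m_\eta(S^*)}{n+1}\,\eta .
\end{equation}
Then $\nu$ is at most $k$-additive, $\nu(X)=1$, and the differences are unchanged. The increments of $\eta$ lie in $[-1,1]$, so $\nu$ is monotone.

In the second case, enumerate the sets of size greater than $k$ as $T_1,\ldots,T_L$, by non-increasing size. Let $\eta_l$ be given by Lemma \ref{eta} for $T_l$. Define $\nu_0=\mu$ and
$$\nu_l=\nu_{l-1}-m_{\nu_{l-1}}(T_l)\,m_{\eta_l}(T_l)\,\eta_l .$$
Step $l$ makes the M\"obius coefficient of $T_l$ zero. It leaves those of $T_1,\ldots,T_{l-1}$ unchanged, as these sets are not contained in $T_l$. It also preserves the differences and the value at $X$. So $\nu=\nu_L$ is at most $k$-additive and has the required differences.

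Each step at most doubles the largest absolute value of a coefficient of order greater than $k$. Therefore
$$\max_D|\nu(D)-\mu(D)|\le2^L\max_{|T|>k}|m_\mu(T)| .$$
This bound does not depend on the list, and tends to 0 as $\mu\to\mu_0$. Hence $\nu$ is strictly monotone when $\mu$ is close enough to $\mu_0$.
\end{proof}

\begin{theorem}\label{min}
Let $1\le k<n$. Consider any system of axioms, each of which either holds for all Choquet preferences or has length less than $\omega(k+1)$. If all at most $k$-additive Choquet preferences satisfy the system, so does the preference represented by $\C_{\mu^*}$. In particular, no such system characterizes $k$-additivity.
\end{theorem}

\begin{proof}
If that preference violated an axiom of the system, it would make true a prohibited set of fewer than $\omega(k+1)$ comparisons. By Proposition \ref{match}, an at most $k$-additive Choquet preference would make the same comparisons true, a contradiction. By uniqueness of the capacity, the preference of $\mu^*$ has no at most $k$-additive representation.
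\end{proof}

So for $k\ge2$ no axiom linking two comparisons can play the role of {\bf A7(k)} once symmetry is dropped. The required length grows like $2^k/\sqrt k$.

One may also count acts instead of comparisons. The answer is the next central binomial coefficient.

\begin{theorem}\label{acts}
Let $2\le k<n$, and let $\succeq$ satisfy {\bf A1}, {\bf A2} and {\bf A6}. The following statements are equivalent:
\begin{enumerate}
\item On every set of at most $\omega(k+2)$ acts, $\succeq$ agrees with some at most $k$-additive Choquet preference.
\item $\succeq$ is an at most $k$-additive Choquet preference.
\end{enumerate}
The number $\omega(k+2)$ cannot be lowered. Indeed, on any smaller set of acts, $\C_{\mu^*}$ takes the same values as $\C_\nu$ for some at most $k$-additive capacity $\nu$.
\end{theorem}

\begin{proof}
Put $s=\lfloor(k+1)/2\rfloor$, and note that $\binom{k+1}{s}+\binom{k+1}{s+1}=\omega(k+2)\ge6$.

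Statement 2 trivially implies Statement 1. Assume Statement 1. Axioms {\bf A5} and {\bf A10(k,2)} involve at most four acts, so they hold. By Proposition \ref{base}, $\succeq$ is represented by some $\C_\mu$.

Let $|S|=k+1$ and $A\subseteq X\setminus S$. From the test list, discard the acts defined by an empty sum. Suppose that $\alpha$ acts $a^j$ and $\beta$ acts $b^j$ remain. A chain has members of both parities exactly when it contains a set of size $s+1$. Thus $\alpha+\beta=\binom{k+1}{s}+\binom{k+1}{s+1}=\omega(k+2)$. The acts
$$\alpha\big(a^j-\C_\mu(a^j)\big),\qquad\beta\big(b^j-\C_\mu(b^j)\big)$$
are all indifferent. By Statement 1, some at most $k$-additive capacity $\nu$ gives them a common value $\lambda$. This means that $\C_\nu(a^j)=\C_\mu(a^j)+\lambda/\alpha$ and $\C_\nu(b^j)=\C_\mu(b^j)+\lambda/\beta$. Summing and using Lemma \ref{test}, we get $\Delta_S\mu(A)=\Delta_S\nu(A)=0$. So $\mu$ is at most $k$-additive by Lemma \ref{delta}.

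For the last claim we repeat the proof of Lemma \ref{eta} with two layers of $S^*$. Take unknowns $q(B)$ for $B\subseteq S^*$ of size $s$ or $s+1$. Let $\eta(D)$ be $q(D\cap S^*)$ if $|D\cap S^*|=s$, be $-q(D\cap S^*)$ if $|D\cap S^*|=s+1$, and be 0 otherwise. Since $s+1<k+1$, we have $\eta(X)=0$. For each act $f$, the equation $\C_\eta(f)=0$ has the form $\gamma q(B)=\gamma'q(B')$, with $\gamma,\gamma'\ge0$, $|B|=s$ and $|B'|=s+1$.

Fewer than $\omega(k+2)$ such equations have a non-zero solution. Taking absolute values, we may assume $q\ge0$ and $\sum_Bq(B)=1$. Then $m_\eta$ vanishes outside the subsets of $S^*$, $m_\eta(S^*)=(-1)^{k+1-s}$, and the increments of $\eta$ lie in $[-1,1]$. Formula (\ref{nu}) gives the required capacity.
\end{proof}

\section{Characterization with unknown utility}

So far, as in \cite{mgg05}, incomes are their own utilities. We now call $\succeq$ a \emph{CEU preference} if it is represented by $f\mapsto\C_\mu(u\circ f)$, where $\mu$ is a capacity and $u:\R\to\R$ is continuous and strictly increasing. Ordinal axioms for Choquet expected utility are due to Wakker \cite{wak89}. We take this model as given, and ask what must be added to obtain $k$-additivity. In this section $\omega$ stands for $\omega(k+1)$.

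Sums of incomes are no longer meaningful, so we use the standard sequences of conjoint measurement \cite{klst71}. Write $x_Ey$ for the act equal to $x$ on $E$ and to $y$ elsewhere. Incomes $x_0<\cdots<x_{k+1}$ form a \emph{standard sequence} if, for some $E\subseteq X$ and $y<z\le x_0$,
$$(x_l)_E\,y\sim(x_{l-1})_E\,z,\qquad l=1,\ldots,k+1.$$
A list of $r$ pairs is \emph{admissible} for this sequence if the following holds for every coalition $T$ with $|T|\le k$. The two $r$-tuples $(\min_Tf^j)_j$ and $(\min_Tg^j)_j$ contain each income outside the sequence equally often, and the indices $l$ of their remaining entries $x_l$ have the same sum.

\begin{itemize}
\item {\bf A11(k,r).} Calibrated cancellation: if a list of $r$ pairs is admissible for a standard sequence, and $f^j\succeq g^j$ for all $j$, then $f^j\sim g^j$ for all $j$.
\end{itemize}
This axiom has length at most $r+k+1$, and it implies the same axiom for smaller $r$.

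\begin{proposition}\label{nec}
A CEU preference with an at most $k$-additive capacity satisfies {\bf A11(k,r)} for all $r$.
\end{proposition}

\begin{proof}
For a standard sequence and $p=\mu(E)$ we have
$$p\,\big(u(x_l)-u(x_{l-1})\big)=(1-p)\big(u(z)-u(y)\big).$$
As $u(z)>u(y)$, this forces $p>0$. So the $u(x_l)$ form an arithmetic progression. If $(f^j,g^j)$ is admissible, the list $(u\circ f^j,u\circ g^j)$ is therefore balanced on all coalitions of size at most $k$. Now use (\ref{sum}).
\end{proof}

For the converse, the difficulty is that adding constants, as in Proposition \ref{long}, destroys admissibility. The next lemma provides a substitute. Suppose that $u$ is the identity and $p=\mu(E)\in(0,1)$. Then $0,1,\ldots,k+1$ is a standard sequence, with $z=0$ and $y=-p/(1-p)$. Call $\sum_j(\C_\mu(f^j)-\C_\mu(g^j))$ the \emph{total} of a list.

\begin{lemma}\label{close}
In this situation, suppose that a list of $\rho$ pairs is admissible for $0,\ldots,k+1$, has non-zero total, and has at most $h$ pairs that are not indifferent. Then {\bf A11(k,$\rho+2h$)} fails.
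\end{lemma}

\begin{proof}
Reversing the list if necessary, assume that the total $D$ is positive. We may assume that the non-indifferent pairs are exactly those with $j=1,\ldots,h$. Choose $v$ smaller than all the numbers $\C_\mu(f^j)$ and $\C_\mu(g^j)$. For $j\le h$, choose $y_j,y'_j\ge v$ with $(y_j)_Ev\sim f^j$ and $(y'_j)_Ev\sim g^j$. Choose $v_0,\ldots,v_h\le v$ with
$$(1-p)(v_j-v_{j-1})=\C_\mu(f^j)-\C_\mu(g^j)-D/h .$$
The right sides add up to zero, so $v_h=v_0$. Replace the $j$-th pair, for $j\le h$, by the three pairs
$$\big(f^j,\ (y_j)_Ev\big),\qquad\big((y'_j)_Ev,\ g^j\big),\qquad\big((y_j)_Ev_{j-1},\ (y'_j)_Ev_j\big).$$
The first two are indifferent, and the third has difference $D/h>0$.

If $T\subseteq E$, the new acts contribute the minima $y_j,y'_j$ to both sides. Otherwise they contribute $v,v_{j-1}$ to the left and $v,v_j$ to the right. Since $v_h=v_0$, both sides receive the same entries overall. So the new list is admissible, and it violates the axiom.
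\end{proof}

\begin{proposition}\label{suf}
Let $\succeq$ be a CEU preference whose capacity $\mu$ takes some value in $(0,1)$ and is not at most $k$-additive. Then {\bf A11(k,$3\omega$)} fails. If moreover $\mu(\{i\})>0$ for all $i$, then {\bf A11(k,$\omega+3k+5$)} fails.
\end{proposition}

\begin{proof}
It is enough to treat the case where $u$ is the identity. To see this, normalize $u(0)=0$. A violation for the identity involves finitely many incomes $t$, and for small $\varepsilon>0$ all the numbers $\varepsilon t$ lie in the range of $u$. Replace each $t$ by $u^{-1}(\varepsilon t)$. This map is strictly increasing, so it preserves admissibility. It multiplies the value of every act involved by $\varepsilon$, so it preserves all comparisons.

By Lemma \ref{delta}, there are $S$ and $A$ with $|S|=k+1$ and $\Delta_S\mu(A)\ne0$. Let $\Gamma_j$ have $e_j$ even and $o_j$ odd members, so that $e_j,o_j\le k+1$. Put
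$$\bar a^j=a^j+(k+1-e_j)1_{A\cup S},\qquad\bar b^j=b^j+(k+1-o_j)1_{A\cup S}.$$
The added acts are comonotone with $a^j$ and $b^j$, and $\sum_je_j=\sum_jo_j$. Hence Lemma \ref{test} remains true for $(\bar a^j,\bar b^j)$. These acts take values in $\{0,\ldots,k+1\}$. So the list is admissible and has total $\Delta_S\mu(A)$. Lemma \ref{close} with $\rho=h=\omega$ proves the first claim.

Now suppose that $\mu(\{i\})>0$ for all $i$. Assign each chain, except the one containing $\emptyset$, to an element $i$ of its smallest member. Both acts of that chain then give $i$ the highest possible income, $k+1$.

Fix $i\in S$, and let $j_1,\ldots,j_c$, with $c\ge1$, be the chains assigned to it. Choose $t_0,\ldots,t_c\ge0$ with
$$\mu(\{i\})\,(t_l-t_{l-1})=\C_\mu(\bar a^{j_l})-\C_\mu(\bar b^{j_l}),\qquad l=1,\ldots,c.$$
Replace the $c$ pairs of these chains by
$$\big(\bar a^{j_l}+t_{l-1}1_{\{i\}},\ \bar b^{j_l}+t_l1_{\{i\}}\big),\qquad l=1,\ldots,c,$$
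and add the pair $\big(k+1+t_c1_{\{i\}},\ k+1+t_01_{\{i\}}\big)$. By comonotone additivity, the $c$ modified pairs are indifferent and the total is unchanged.

For $T\ne\{i\}$, the old minima are unchanged, and the added pair contributes $k+1$ to each side. For $T=\{i\}$, on each side $c$ entries equal to $k+1$ are replaced by $k+1+t_0,\ldots,k+1+t_c$. So admissibility is preserved.

Do this for every $i\in S$ with at least one assigned chain. The final list has at most $\omega+k+1$ pairs, of which at most $k+2$ are not indifferent. Lemma \ref{close} proves the second claim.
\end{proof}

If $\mu$ takes only the values 0 and 1, there are no standard sequences. This degenerate case is covered by a direct condition on bets.

\begin{itemize}
\item {\bf A12(k).} Let $|S|=k+1$ and $A\subseteq X\setminus S$. Let $\theta$ be a non-decreasing map from the subsets of $S$ to $\{0,1\}$. Suppose that $1_{A\cup B}\sim1$ for every minimal $B$ with $\theta(B)=1$, and $1_{A\cup B}\sim0$ for every maximal $B$ with $\theta(B)=0$. Then $\sum_{B\subseteq S}(-1)^{|S\setminus B|}\theta(B)=0$.
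\end{itemize}
The minimal sets form an antichain, and so do the maximal sets. By Theorem \ref{btk}, this axiom has length at most $2\omega$. We can now state the result of this section.

\begin{theorem}\label{ceu}
Let $1\le k<n$, and let $\succeq$ be a CEU preference with capacity $\mu$.
\begin{enumerate}
\item $\mu$ is at most $k$-additive if and only if $\succeq$ satisfies {\bf A11(k,$3\omega$)} and {\bf A12(k)}. These axioms have length at most $3\omega+k+1$.
\item If {\bf A5'} holds, $\mu$ is at most $k$-additive if and only if $\succeq$ satisfies {\bf A11(k,$\omega+3k+5$)}. This axiom has length at most $\omega+4k+6$.
\item No axioms of length less than $\omega$ characterize $k$-additivity among the CEU preferences, or among those satisfying {\bf A5'}.
\end{enumerate}
\end{theorem}

\begin{proof}
1. For a CEU preference, $1_D\sim1$ means $\mu(D)=1$, and $1_D\sim0$ means $\mu(D)=0$. By monotonicity, the premises of {\bf A12(k)} say that $\mu(A\cup B)=\theta(B)$ for all $B\subseteq S$. Its conclusion is then $\Delta_S\mu(A)=0$. So {\bf A12(k)} is necessary, and it is sufficient when $\mu$ is $\{0,1\}$-valued. Propositions \ref{nec} and \ref{suf} give the rest.

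2. Under {\bf A5'} we have $0<\mu(\{i\})<1$ for all $i$, so the same two propositions apply.

3. Mix the uniform probability with a small multiple of $\mu^*$, obtaining a capacity $\mu$, and let $u$ be the identity. This preference satisfies {\bf A5'}. It violates {\bf A11(k,$3\omega$)} by Proposition \ref{suf}, so by Proposition \ref{nec} it has no CEU representation with an at most $k$-additive capacity. Yet, by Proposition \ref{match}, any fewer than $\omega$ of its comparisons are shared by a Choquet preference with a strictly monotone, at most $k$-additive capacity. Such a preference satisfies {\bf A5'}. We conclude as in Theorem \ref{min}.
\end{proof}

\section{Conclusions}

With linear utility, $k$-additive Choquet preferences are characterized by the basic axioms and one ordinal cancellation axiom. Intensities of preference are not needed. The least possible length of such a characterization is exactly $\omega(k+1)$. In the 2-additive case, three comparisons or six acts always suffice to expose a Choquet preference that is not at most 2-additive, and neither number can be reduced. The long axioms met in \cite{mgg05} on leaving the symmetric case are therefore unavoidable.

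With unknown utility we have not determined the least length exactly. Under strong monotonicity it is $(1+o(1))\,\omega(k+1)$ as $k\to\infty$, uniformly in $n>k$. Without strong monotonicity our bounds differ asymptotically by a factor of 3. Closing these gaps remains open.

\end{document}
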